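# Learning curves for the teacher-student perceptron with many classes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Bayes-optimal error of the multi-class teacher-student perceptron is known when the number of classes $k$ stays fixed and the input dimension $d$ diverges. Large classifiers, however, often have more classes than dimensions. We prove a formula for the mutual information and the optimal error, with a single scalar order parameter, that holds uniformly for $2\le k\le\exp(d^c)$. We then solve it for $k\to\infty$. For Gaussian teacher weights, the error converges to a function of $n/(kd)$, where $n$ is the number of samples. This function is described by a Poisson process and does not depend on the relative size of $k$ and $d$. For binary weights, the error jumps from one to zero at $n\sim kd\log\log k/\log k$, far below one sample per parameter, and we locate the jump up to $o(kd/\log k)$. The clipped Hebb rule attains this threshold to leading order. The statistical-to-computational gap found for two and three classes therefore vanishes, in relative terms, for many classes.

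## 1 Introduction

The teacher-student perceptron of Gardner and Derrida [1] is one of the few learning problems whose optimal error can be computed exactly. With two classes and $\alpha=n/d$ samples per dimension, a Gaussian teacher gives a smooth learning curve with tail $0.442/\alpha$ [2]. A binary teacher becomes perfectly learnable at $\alpha_{\rm IT}\approx1.249$ [3], while message passing needs $\alpha_{\rm alg}\approx1.493$. The underlying replica formula was proved in [4].

Multi-class perceptrons were studied by methods of statistical mechanics in [5]. The closest work to ours is that of Cornacchia, Mignacco, Veiga, Gerbelot, Loureiro and Zdeborová [6]. Building on [7, 8], they express the optimal error for fixed $k$ through equations on $(k-1)\times(k-1)$ matrices, which they solve numerically for $k=3$. For a binary teacher they find $\alpha_{\rm IT}\approx2.45$ and $\alpha_{\rm alg}\approx2.89$. They attribute the rough doubling to the number of parameters, and note that both values fall slightly short of it. This leaves open how learning depends on $k$, and whether the theory survives when $k$ is as large as $d$.

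Recent analyses of online softmax training [9] and of token prediction [10] also keep the number of classes fixed. Wide committee machines have been treated by taking the width to infinity after $d$, under a symmetry assumption on the overlap matrix [7, 11]. A growing number of classes appears in the study of minimum-norm interpolation with anisotropic features [12, 13], and in the storage capacity of associative memories [14, 15]. Replica formulas with slowly growing rank are known for matrix factorisation [16]. None of these works gives the Bayes-optimal error of the perceptron for growing $k$. Our **main contributions** are the following.

**C1** We prove a scalar formula for the mutual information and the Bayes-optimal error. Its accuracy is polynomial in $1/d$, uniformly over $2\le k\le\exp(d^c)$.

**C2** For a Gaussian teacher, we show that there is no phase transition for any $k$, and we find the limiting learning curve as $k,d\to\infty$.

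**C3** For a Rademacher teacher, we prove an all-or-nothing transition at $\alpha\sim k\log\log k/\log k$, and give a linear-time algorithm that is optimal to leading order.

The obstacle is the $k\times k$ overlap matrix. For $k\gg d$ it has more entries than the teacher has parameters, and its rank is at most $d$, so it is far from the replica-symmetric matrix in spectral norm. We show that it is nevertheless close to that matrix entry by entry, once a small fraction of the classes is discarded. This suffices because each label is decided by a few top scores. We add samples one at a time, as Reeves and Pfister [17] do for linear regression. We solve the resulting equation by the Hamilton–Jacobi approach of Mourrat [18], including his use of contact points to obtain concentration.

**The data model —** The teacher $W=(w_1,\dots,w_k)\in\mathbb R^{d\times k}$ has i.i.d. entries with law $P_w$. The inputs $X=(x_\mu)_{\mu\le n}$ are i.i.d. $\mathcal N(0,I_d)$. The labels $Y=(y_\mu)_{\mu\le n}$ are
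$$y_\mu=\arg\max_{l\le k}\ w_l\cdot x_\mu/\sqrt d,$$
with ties given to the smallest index. The labels depend only on $W\Pi$, where $\Pi=I_k-\mathbf 1\mathbf 1^\top/k$. We therefore put
$$N=(k-1)d,\qquad a=n/N=\alpha/(k-1).$$

**Generalisation error —** The Bayes-optimal error $\varepsilon_n$ is the smallest probability of misclassifying a fresh input, over all predictors built from $(X,Y)$ and the knowledge of $P_w$. We also study the mutual information $I(W;Y|X)=H(Y|X)$.

Logarithms are natural, and $|\cdot|$ is the Euclidean or Frobenius norm. We write $\Phi$ for the normal distribution function, $\bar\Phi=1-\Phi$, and $\beta=\sqrt{2\log k}$.

## 2 Main theoretical results

Let $w\sim P_w^{\otimes k}$ and $\omega,\xi\sim\mathcal N(0,I_k)$ be independent. For $r\ge0$, define
$$i_k(r)=\frac1{k-1}\,I\big(w;\sqrt r\,\Pi w+\xi\big).$$
For $v\in[0,1]$, let $y=\arg\max_l(\sqrt{1-v}\,\omega_l+\sqrt v\,\xi_l)$ and define
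$$h_k(v)=H(y|\omega),\qquad e_k(v)=\mathbb P\big(y\ne\arg\max_l\omega_l\big).$$
We call this the *effective channel*. The replica formula is
$$F_k(a)=\inf_{r\ge0}\ \max_{0\le v\le1}\Big\{i_k(r)-\frac{rv}2+a\,h_k(v)\Big\}.\tag{1}$$

Appendix A shows that $h_k$ is an increasing bijection from $[0,1]$ to $[0,\log k]$, and that $F_k$ is concave with right derivative $F_k'\in[0,\log k]$. We define the order parameter $v_k(a)$ by
$$h_k(v_k(a))=F_k'(a),$$
and set $v_k(a)=1$ for $a<0$.

**Assumptions:**

- **(A1)** $P_w$ is a fixed sub-Gaussian law with mean zero and variance one.
- **(A2)** $2\le k\le\exp(d^c)$ and $a\le d^c$.

**Theorem 2.1.** *There is an absolute constant $c>0$ with the following property. Under (A1)–(A2), for $d\ge d_0(P_w)$ and $\delta=d^{-c}$,*
$$\Big|\frac1N I(W;Y|X)-F_k(a)\Big|\le\delta,\tag{2}$$
$$e_k\big(v_k(a+\delta)\big)-\delta\ \le\ \varepsilon_n\ \le\ e_k\big(v_k(a-\delta)\big)+\delta.\tag{3}$$

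The shifts in (3) allow for first-order transitions. Wherever $F_k$ is differentiable and the infimum in (1) is attained, $v=v_k(a)$ solves
$$r=2a\,h_k'(v),\qquad v=2\,i_k'(r).\tag{4}$$
These are the matrix equations of [6] restricted to $q=(1-v)\Pi$ and $\hat q=r\Pi$. Here the restriction is a conclusion of the theorem.

**Proof outline.** We smooth the labels and give the student a Gaussian observation of $W\Pi$ with signal-to-noise ratio $\lambda$. Suppose that the mean-squared error $v$ barely changes when $\lambda$ is slightly increased. We show that a choice with entropy $O(k\log k)$ can then neither move the posterior mean nor find atypical directions of the overlap matrix. A matching between classes is such a choice, and a maximal matching covers all atypical entries. Gaussian interpolation then shows that the next label has entropy close to $h_k(v)$ and Bayes error close to $e_k(v)$. The normalised information $f$ thus approximately solves $\partial_af=h_k(2\partial_\lambda f)$, which leads to (1). The full proof is in Appendix B.

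## 3 Results for $k\to\infty$ classes

**Bayes-optimal performance for a Gaussian teacher —** Let $t_1>t_2>\cdots$ be a Poisson process of intensity $e^{-t}dt$, and let $g,g_1,g_2,\dots$ be independent standard Gaussians. For $s>0$, set
$$J=\arg\max_j\,(t_j+\sqrt s\,g_j),\qquad h_\infty(s)=H\big(J\,\big|\,(t_j)_j\big),$$
$$e_\infty(s)=\mathbb P(J\ne1)=1-\mathbb E\,\frac1{\Phi(g)+e^{s/2-\sqrt s\,g}\,\Phi(\sqrt s-g)}.\tag{5}$$
The expectation in (5) is the concurrence probability of the Hüsler–Reiss law [19, 20].

**Theorem 3.1.** *Let $P_w=\mathcal N(0,1)$.*

*(i) For every $k\ge2$ and $a>0$, $v_k(a)$ is the unique root in $(0,1)$ of $2av\,h_k'(v)=1-v$. It is continuous in $a$.*

*(ii) For every $a>0$, the equation $2as\,h_\infty'(s)=1$ has a unique root $s(a)$. If $k,d\to\infty$ with $\log k\le d^c$ and $n/(kd)\to a$, then*
$$\varepsilon_n\longrightarrow\varepsilon_\infty(a):=e_\infty(s(a)).$$

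*(iii) As $a\to0$, $\ 1-\varepsilon_\infty(a)=\exp\big(-\frac{1+o(1)}{8a}\big)$. As $a\to\infty$,*
$$a\,\varepsilon_\infty(a)\longrightarrow\Big(-\sqrt{2\pi}\int_{\mathbb R}\Phi\log\Phi\Big)^{-1}\approx0.442 .$$

A single curve therefore covers $k\ll d$, $k\propto d$ and $k\gg d$. The sample size needed for a given error is proportional to $kd$, with no logarithmic factor. The constant in the tail is the two-class constant of [2].

**Bayes-optimal performance for a Rademacher teacher —** Write $\ell_2=\log\log k$, $\ell_3=\log\ell_2$ and $\ell_4=\log\ell_3$.

**Theorem 3.2.** *Let $P_w$ be uniform on $\{\pm1\}$, and let $k,d\to\infty$ with $\log k\le d^{c/2}$. Suppose that, for a fixed $\tau\in\mathbb R$,*
$$n=\frac{kd}{\log k}\Big(\ell_2-\frac32\ell_3-\ell_4+\tau+o(1)\Big).$$
*Then $\varepsilon_n\to1$ if $\tau<\frac12\log\pi$, and $\varepsilon_n\to0$ if $\tau>\frac12\log\pi$.*

The threshold is sublinear in $k$, so the near doubling from two to three classes does not persist as a linear law. It also exceeds the counting estimate $kd\log2/\log k$ by a factor of order $\log\log k$. All-or-nothing transitions are known for sparse teachers [21]. Here the teacher is dense, and the cause is different.

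Informally, the data reveal each weight at signal-to-noise ratio $2\alpha\log k/k$, so a fraction of about $e^{-\alpha\log k/k}$ of the signs is estimated wrongly. The top scores are only about $1/\beta$ apart. Prediction therefore fails until this fraction is near $1/\log k$, even though almost all weights are already known.

**Approaching Bayes-optimality with the Hebb rule —** The clipped Hebb rule (see [22] for two classes) classifies with the weights
$$\hat W_{il}=\operatorname{sign}\sum_{\mu:\,y_\mu=l}x_{\mu i}.$$

**Theorem 3.3.** *Let $P_w$, $k$ and $d$ be as in Theorem 3.2. If $n\ge kd\,\ell_2/\log k$, the generalisation error of the clipped Hebb rule tends to zero.*

Any hard phase thus has relative width $O(\ell_3/\ell_2)$, which tends to zero. A narrow one remains at the level of state evolution, which is the iteration of (4) from $v=1$.

**Proposition 3.4.** *For the Rademacher teacher, there is a constant $C$ such that the following holds for large $k$. If $\alpha\le\frac k{\log k}(\ell_2-\frac32\ell_3-C)$, every iterate of state evolution satisfies $v\ge\ell_2/\beta^2$, and hence $e_k(v)=1-o(1)$.*

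**Limitations —** The constant $c$ is small and has not been optimised. The expansion in Theorem 3.2 involves iterated logarithms, so for moderate $k$ one should use (1) directly. We do not treat exact recovery of every weight, or empirical risk minimisation with growing $k$.

# Appendix

## A Toolbox and the effective channel

We use the following standard facts.

**(T1) I-MMSE relation** [23]. Let $V$ be square integrable, $\mathcal F$ any observation, and $Z$ an independent standard Gaussian vector. Then
$$\frac{d}{d\lambda}I(V;\sqrt\lambda V+Z\,|\,\mathcal F)=\tfrac12\,\mathbb E\big|V-\mathbb E[V|\mathcal F,\sqrt\lambda V+Z]\big|^2 .$$
The right side is continuous and non-increasing in $\lambda$. Signal-to-noise ratios of independent observations add.

**(T2) Marton's inequality** [24]. Let $\mu$ be a product of $m$ probability measures. Any $\nu$ can be coupled with $\mu$ so that the expected number of differing coordinates is at most $\sqrt{m\,{\rm KL}(\nu\|\mu)/2}$.

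**(T3) Gaussian interpolation.** If the covariances of centred Gaussian vectors $z,z'$ differ by at most $\Delta$ in every entry, then
$$|\mathbb E\varphi(z)-\mathbb E\varphi(z')|\le\frac\Delta2\,\sup\sum_{l,m}|\partial_l\partial_m\varphi| .$$
We combine this with the softmax, as in [25].

**(T4) Pinsker's inequality.** If a label $y$ is predicted from $\mathcal F\subset\mathcal F'$, the two Bayes errors differ by at most $\sqrt{I(y;\mathcal F'|\mathcal F)/2}$.

**(T5) Gaussian extremes** [26]. Let $k\bar\Phi(u_k)=1$. Any fixed number of the top order statistics $\beta(\omega_{(j)}-u_k)$ converge jointly to the points $t_j$. The mean $m_k$ and variance $\sigma_k^2$ of $\max_l\omega_l$ satisfy $m_k^2=\beta^2-\log\log k+O(1)$ and $\sigma_k^2\le C/\beta^2$.

**Softmax —** For $T\ge1$, define
$$\pi_y(z)=\frac{e^{Tz_y}}{\sum_le^{Tz_l}},\qquad p(y|z)=\Big(1-\frac1T\Big)\pi_y(z)+\frac1{Tk}.$$
The sums of the absolute values of all first, second and third partial derivatives of $\pi_y$ are at most $2T\pi_y$, $6T^2\pi_y$ and $CT^3\pi_y$. With $\mathbf e_y$ the $y$-th basis vector,
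$$g:=\nabla\log p(y|z)=T\gamma\,(\mathbf e_y-\pi(z)),\qquad \gamma=\frac{(1-1/T)\,\pi_y(z)}{p(y|z)}\in[0,1].\tag{A.1}$$

**Lemma 1.** *Let $z$ be centred Gaussian, with covariance within $\Delta$ of $I_k$ in every entry.*

*(i) The law $\mathbb E\pi(z)$ is within $3T^2\Delta$ of the uniform law in total variation.*

*(ii) $\mathbb E[1-\max_l\pi_l(z)]\le\beta/T+10T^2\Delta$.*

*Proof.* For (i), apply (T3) to $\sum_{l\in B}\pi_l$, for any set $B$. For (ii), use $\max_l\pi_l\ge|\pi|^2$ and apply (T3) to $|\pi|^2$. When $\Delta=0$, integration by parts gives $T\,\mathbb E[1-|\pi|^2]=\mathbb E[z\cdot\pi]\le m_k\le\beta$. ∎

Let $\tilde h(v)$ and $\tilde e(v)$ be the conditional entropy and the Bayes error of the effective channel when the argmax is replaced by $p$. For the argmax itself, swapping two coordinates of $\xi$ shows that $\arg\max_l\omega_l$ is the Bayes rule, so $e_k$ is the Bayes error.

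**Lemma 2.** *The functions $h_k$ and $\tilde h$ are continuous, non-decreasing and concave, and $\tilde h'\le T^2$. For the argmax channel and $v>0$, the matrix $M=I-{\rm Cov}(\xi|y,\omega)$ satisfies $0\preceq M\preceq I$, and*
$$2v\,h_k'(v)=\mathbb E\big|\mathbb E[\xi|y,\omega]\big|^2,\qquad 2v\,\big(v h_k'(v)\big)'=\mathbb E\operatorname{Tr}(M-M^2).\tag{A.2}$$
*Moreover, for $v\le v'$,*
$$0\le e_k(v')-e_k(v)\le\sqrt{(h_k(v')-h_k(v))/2}.\tag{A.3}$$

*Proof.* This is the usual computation for the Föllmer drift [27]. Let $(B_q)_{q\le1}$ be a Brownian motion in $\mathbb R^k$, and draw $y$ from $B_1$ through either channel. Observing $\omega$ amounts to observing $B_q$ with $q=1-v$.

Put $u(q,m)=\log\mathbb P(y|B_q=m)$. The function $e^u$ solves the backward heat equation. Conditionally on $y$ we have $dB=\nabla u\,dq+dB'$, with $B'$ a Brownian motion. Itô's formula gives
$$du=\tfrac12|\nabla u|^2dq+\nabla u\cdot dB',\qquad d\nabla u=\nabla^2u\,dB' .$$
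For the channel $p$, we have $\nabla u=\mathbb E[g|y,\omega]$, so $|\nabla u|^2\le2T^2$, and $\nabla^2u$ is bounded. For the argmax, $\nabla u=\mathbb E[\xi|y,\omega]/\sqrt v$ and $\nabla^2u=-M/v$. Each class region is convex, so $u$ is concave in $m$ by Prékopa's theorem [28]. Thus $0\preceq M\preceq I$.

These bounds allow us to take expectations, which gives $h'=\frac12\mathbb E|\nabla u|^2$ and $h''=-\frac12\mathbb E|\nabla^2u|^2$. Differentiating $\sum_y\mathbb P(y|B_q=m)=1$ twice gives $\mathbb E|\nabla u|^2=-\mathbb E\operatorname{Tr}\nabla^2u$, and (A.2) follows. Continuity at $v=0$ follows from martingale convergence, and (A.3) is (T4). ∎

**Lemma 3.** *For every $k$, $h_k'\ge m_k^2/2$. For large $k$ and $s=\beta^2v$,*
$$h_k(v)\le\tfrac s2+\tfrac12\log(1+s)+C\qquad(0\le s\le\beta^2),$$
$$h_k(v)\ge\tfrac s2+\tfrac12\log(1+s)-C\qquad(0\le s\le\beta).$$

*Proof.* Let $q=1-v$ and $z=\sqrt q\,\omega+\sqrt v\,\xi$. Then $\omega=\sqrt q\,z+\sqrt v\,\xi'$ and $\xi=\sqrt v\,z-\sqrt q\,\xi'$, where $\xi'$ is a standard Gaussian vector independent of $z$. Hence
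$$\mathbb E\omega_y=\sqrt q\,m_k,\quad V:=\operatorname{Var}\omega_y=v+q\sigma_k^2,\quad\mathbb E\xi_y=\sqrt v\,m_k,\quad\operatorname{Cov}(\xi_y,\omega_y)=\sqrt{qv}\,(\sigma_k^2-1).$$
Project $\xi_y$ onto the affine functions of $\omega_y$. By (A.2),
$$2h_k'(v)\ge m_k^2+\frac{q(1-\sigma_k^2)^2}{v+q\sigma_k^2}.$$
This proves the first claim. Integrating from $0$ to $v\le1/\beta$ and using (T5) proves the lower bound.

For the upper bound, let $\psi$ be the density of $\mathcal N(\sqrt q\,m_k,V)$ with respect to $\mathcal N(0,1)$. Entropy is at most cross-entropy, so by Jensen's inequality
$$h_k(v)\le-\mathbb E\log\frac{\psi(\omega_y)}{\sum_l\psi(\omega_l)}\le\log k-\tfrac12\big(qm_k^2+V-1-\log V\big).$$
Now use (T5) and $V\le C(1+s)/\beta^2$. ∎

**Properties of $F_k$ —** Let $\Lambda(p)=\max_v\{h_k(v)-pv/2\}\ge0$. Then
$$F_k(a)=\inf_{p\ge0}\{i_k(ap)+a\Lambda(p)\}.$$
This is concave and non-decreasing in $a$, and $0\le F_k(a)\le a\log k$.

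Suppose that $a>0$ and the infimum is attained at $p$. Then $p>0$, because $i_k(r)\le\frac12\log(1+r)<r/2$ for $r>0$, while $\Lambda(p)=\log k-p/2$ for small $p$. Put $v=2i_k'(ap)\in(0,1)$. Optimality says that $-v/2$ is a subgradient of $\Lambda$ at $p$. Hence $v$ attains the maximum in $\Lambda(p)$, and $p=2h_k'(v)$. If $F_k$ is differentiable at $a$, then $F_k'(a)=pv/2+\Lambda(p)=h_k(v)$. This proves (4).

## B Proof of the main theorem

Set
$$L=d^c,\qquad T=L^{20},\qquad\eta=d^{-1/24},\qquad\sigma=d^{-1/48}.$$
Constants $C$ are absolute when they appear in exponents, and may otherwise depend on $P_w$. We take $c$ small enough that every expression $T^Cd^{-1/96}$ below is at most $1/T$, and then take $d$ large.

Let $\Delta=\max_{l,m}|w_l\cdot w_m/d-\delta_{lm}|$. Bernstein's inequality and a union bound give $(\mathbb E\Delta^4)^{1/4}\le C\sqrt{L/d}$.

### B.1 The enriched problem

Draw smoothed labels $\tilde y_\mu\sim p(\cdot|W^\top x_\mu/\sqrt d)$. By Lemma 1(ii), $\mathbb P(\tilde y_\mu\ne y_\mu)\le C\sqrt L/T$. Define the correction $K_\mu$ to be $(y_\mu,\tilde y_\mu)$ when the two labels differ, and $0$ otherwise. Then $H(K_\mu)\le L^2/T$, and each label is determined by the other one and $K_\mu$. The same argument applies to the effective channel. Therefore
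$$|H(Y|X)-H(\tilde Y|X)|\le nL^2/T,\qquad|\tilde h-h_k|\le L^2/T,\qquad|\tilde e-e_k|\le L^2/T.\tag{B.1}$$

Let $\mathcal D=\mathcal D(j,\lambda)$ consist of the samples $D=(x_\mu,\tilde y_\mu)_{\mu\le j}$ and of $S=\sqrt\lambda\,W\Pi+Z$, where $Z$ is standard Gaussian. Define
$$\hat W=\mathbb E[W\Pi|\mathcal D],\qquad U=W\Pi-\hat W,\qquad Q=\hat W^\top\hat W/d,\qquad v=v(j,\lambda)=\mathbb E|U|^2/N .$$
The model is invariant under permutations of the classes, and $Q\mathbf 1=0$. Hence $\mathbb EQ=(1-v)\Pi$. We write $E=Q-(1-v)\Pi$.

Let $H(j,\lambda)$ and $\mathcal E(j,\lambda)$ be the conditional entropy and the Bayes error of $\tilde y_{j+1}$ given $(\mathcal D,x_{j+1})$. Put
$$f(j,\lambda)=\frac1N\big[I(W;S)+H(\tilde y_1,\dots,\tilde y_j|X,S)\big].$$
This differs from $I(W;\mathcal D)/N$ by a term that does not depend on $\lambda$. So $f$ is concave in $\lambda$, and
$$f(0,\lambda)=i_k(\lambda),\qquad\partial_\lambda f=\frac v2,\qquad f(j+1,\lambda)-f(j,\lambda)=\frac{H(j,\lambda)}N.\tag{B.2}$$

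In B.2 and B.3 we fix $j\le TN$ and $\lambda\le T^3$, and set
$$\rho=\rho(j,\lambda)=v(j,\lambda)-v(j,\lambda+\eta),\qquad\kappa=\rho+\eta .$$

### B.2 Overlap concentration

**Lemma 4.** *For any random variable $\Gamma$,*
$$\mathbb E\big|\mathbb E[U|\mathcal D,\Gamma]\big|^2\le N\rho+2I(W;\Gamma|\mathcal D)/\eta .$$

*Proof.* Let $S'=\sqrt\eta\,W\Pi+Z'$, with fresh noise $Z'$. By (T1),
$$\tfrac\eta2N(v-\rho)\le I(W;S'|\mathcal D)\le I(W;\Gamma|\mathcal D)+I(W;S'|\mathcal D,\Gamma).$$
Again by (T1), the last term is at most $\frac\eta2\big(Nv-\mathbb E|\mathbb E[U|\mathcal D,\Gamma]|^2\big)$. ∎

**Lemma 5.** *Let $A$ be a $\mathcal D$-measurable matrix with $0\preceq A\preceq\Pi$, taking at most $(6k)^k$ values. Then $\mathbb E\operatorname{Tr}(AE)\le T^Ck\kappa$.*

*Proof.* Let $S_+=\sqrt\eta\,WA^{1/2}+Z_+$, with fresh noise $Z_+$. With $V$ drawn from the prior of $W$, define
$$G_A(D,S,S_+)=\log\mathbb E_V\Big[\prod_{\mu\le j}p\big(\tilde y_\mu\big|V^\top x_\mu/\sqrt d\big)\,e^{\sqrt\lambda\langle S,V\Pi\rangle-\frac\lambda2|V\Pi|^2+\sqrt\eta\langle S_+,VA^{1/2}\rangle-\frac\eta2|VA^{1/2}|^2}\Big].$$
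Then $G_A-G_0$ is the log-density of $S_+$ given $\mathcal D$, relative to the standard Gaussian law. The relative entropy of a law with respect to the standard Gaussian is at least half its squared mean. Hence
$$\mathbb E[G_A-G_0]\ge\frac{\eta d}2\,\mathbb E\operatorname{Tr}(AQ).\tag{B.3}$$

Now let $(W',Z',D')$ be a copy of $(W,Z,D)$ that is independent of $A$. Put $S'=\sqrt\lambda\,W'\Pi+Z'$ and $S_+'=\sqrt\eta\,W'A^{1/2}+Z_+$. Write $G'_A$ and $G'_0$ for the values of $G$ on the primed data. Given $A$, the mean of $G_A'-G_0'$ is
$$\tfrac\eta2\,\mathbb E|W'A^{1/2}|^2-I(W';S'_+|D',S').$$
Since $A\preceq\Pi$, the observation $S_+'$ is a degraded version of $\sqrt\eta\,W'\Pi+Z_+$. By (T1) and the identity $\mathbb EQ=(1-v)\Pi$ at $\lambda+\eta$,
$$\mathbb E[G'_A-G'_0]\le\frac{\eta d}2\,(1-v+\rho)\,\mathbb E\operatorname{Tr}A.\tag{B.4}$$
We have $\mathbb EG_0=\mathbb EG_0'$ and $d^{-1/12}=\eta^2$. By (B.3) and (B.4), it therefore suffices to construct the copy so that
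$$\mathbb E[G_A-G_A']\le T^Ckd\cdot d^{-1/12}.\tag{B.5}$$

*Coupling the weights.* We have $H(A)\le2kL$. Apply (T2) to the law of the $kd$ pairs $(W_{il},Z_{il})$ given $A$. This gives $(W',Z')$, independent of $A$, that differs from $(W,Z)$ in at most $kd\sqrt{L/d}$ pairs on average. We draw it independently of $D$ given $(A,W,Z)$. By Cauchy–Schwarz and the boundedness of fourth moments,
$$\mathbb E|W-W'|^2+\mathbb E|Z-Z'|^2\le kd\,\theta,\qquad\theta=C(L/d)^{1/4}.$$

*Coupling the samples.* Let $\mu_W$ be the law of one sample given $W$. Let $B=\{l:|w_l-w_l'|^2>\theta^{2/3}d\}$, so that $\mathbb E|B|\le k\theta^{1/3}$. For any $z,z'$, conditioning both softmax laws on $B^c$ gives
$${\rm TV}(\pi(z),\pi(z'))\le\sum_{l\in B}\big(\pi_l(z)+\pi_l(z')\big)+T\max_{l\notin B}|z_l-z'_l| .$$
By Lemma 1(i) and the Gaussian maximal inequality,
$$\mathbb E\,{\rm TV}(\mu_W,\mu_{W'})\le2\theta^{1/3}+6T^2\,\mathbb E\Delta+CT\sqrt L\,\theta^{1/3}\le T^Cd^{-1/12}.$$
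Condition on $(A,W,Z,W',Z')$. The relative entropy of the law of $D$ with respect to $\mu_W^{\otimes j}$ has mean $I(A;D|W,Z)\le2kL$. Apply (T2), and then couple $\mu_W$ with $\mu_{W'}$ sample by sample. This gives $D'$ with conditional law $\mu_{W'}^{\otimes j}$. On average it differs from $D$ in at most
$$\sqrt{jkL}+jT^Cd^{-1/12}\le T^Ckd\cdot d^{-1/12}$$
samples. The triple $(W',Z',D')$ has the required law and is independent of $A$.

*The cost of the coupling.* The function $G_A$ is convex in $(S,S_+)$. Its gradient at $(D,S,S_+)$ is $(\sqrt\lambda\,\bar V\Pi,\sqrt\eta\,\bar VA^{1/2})$, where $\bar V=\mathbb E[W|\mathcal D,S_+]$. Here we use that $A$ is $\mathcal D$-measurable. Since $\mathbb E|\bar V|^2\le kd$, convexity and Cauchy–Schwarz give
$$\mathbb E\big[G_A(D,S,S_+)-G_A(D,S',S'_+)\big]\le C(1+\lambda)\,kd\sqrt\theta .$$
Finally, replacing one sample changes $G_A$ by at most $\log(Tk)\le2L$. Together these bounds prove (B.5). ∎

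**Lemma 6.** *There is a $\mathcal D$-measurable set $B$ of classes such that $\mathbb E|B|\le T^Ck\sqrt\kappa$ and $|E_{lm}|\le\sqrt\kappa$ for all $l,m\notin B$.*

*Proof.* Consider the unit vectors $\mathbf e_l$ and $(\mathbf e_l\pm\mathbf e_m)/\sqrt2$. Among those with $|u^\top Eu|>\sqrt\kappa$, choose a maximal family with disjoint supports. Let $B$ be the union of these supports. Maximality and polarisation give the bound on $E_{lm}$ outside $B$.

Let $O=\sum_u\operatorname{sign}(u^\top Eu)\,uu^\top$, with the sum taken over the family, and let $A=\Pi(I+O)\Pi/2$. Then $0\preceq A\preceq\Pi$, and $A$ takes at most $(6k)^k$ values. Since $E=\Pi E\Pi$ and $\mathbb E\operatorname{Tr}E=0$,
$$\mathbb E\operatorname{Tr}(AE)=\tfrac12\,\mathbb E\operatorname{Tr}(OE)\ge\tfrac14\sqrt\kappa\ \mathbb E|B| .$$
Now apply Lemma 5. ∎

### B.3 Adding one sample

**Lemma 7.** *We have $|H(j,\lambda)-\tilde h(v)|\le T^C\sqrt\kappa$ and $|\mathcal E(j,\lambda)-\tilde e(v)|\le T^C\sqrt\kappa+2L/T$.*

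*Proof.* Take fresh standard Gaussian vectors $x,\omega,\xi$. For $t\in[0,1]$, let
$$z=\sqrt t\,W^\top x/\sqrt d+\sqrt{1-t}\,\big(\sqrt{1-v}\,\omega+\sqrt v\,\xi\big),\qquad y\sim p(\cdot|z).$$
Put $\mathcal G=(\mathcal D,x,\omega)$ and $P_y=\mathbb P(y|\mathcal G)\ge1/(Tk)$. At $t=1$, $P$ is the predictive law of the enriched problem. At $t=0$, it is that of the smoothed effective channel. For every $t$, given $(W,\mathcal D)$, the vector $z$ satisfies the hypothesis of Lemma 1.

Let $\Psi(P)$ be either the entropy of $P$ or $T^{-1}\log\sum_ye^{TP_y}$. The latter is within $L/T$ of $\max_yP_y$. In both cases,
$$|\partial_y\Psi|\le T,\qquad|\partial_y\partial_{y'}\Psi|\le T(1+\delta_{yy'}/P_y).$$
It suffices to show that $|\frac d{dt}\mathbb E\Psi(P)|\le T^C\sqrt\kappa$.

With $g$ as in (A.1), put $b_y=\mathbb E[g|\mathcal G,y]$ and $A_y=\mathbb E[Wg|\mathcal G,y]/\sqrt d$. Gaussian integration by parts in $x,\omega,\xi$ gives
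$$\frac d{dt}\mathbb E\Psi=\frac12\,\mathbb E\sum_y\partial_y\Psi\,\operatorname{Tr}\Big[\Big(\frac{W^\top W}d-I\Big)\nabla^2p(y|z)\Big]+\frac12\,\mathbb E\sum_{y,y'}\partial_y\partial_{y'}\Psi\,P_yP_{y'}\,\Xi_{yy'},$$
where $\Xi_{yy'}=A_y\cdot A_{y'}-(1-v)\,b_y\cdot b_{y'}$. The first term is at most $3T^3\,\mathbb E\Delta$ in absolute value. For the second, it is enough to bound $\mathbb E|\Xi_{yy'}|$ whenever $y$ and $y'$ each have law $P$ given $\mathcal G$. This covers both the independent pair and the pair $y=y'$.

Since $\Pi g=g$, we have $A_y=\hat Wb_y/\sqrt d+R_y$, with $R_y=\mathbb E[Ug|\mathcal G,y]/\sqrt d$. Thus
$$\Xi_{yy'}=b_y^\top Eb_{y'}+R_y\cdot A_{y'}+R_{y'}\cdot\hat Wb_y/\sqrt d .\tag{B.6}$$

*The first term of (B.6).* Take $B$ from Lemma 6. We have $\|g\|_1\le2T$. By (A.1) and Lemma 1(i),
$$\mathbb E\sum_{l\in B}|g_l|\le2T\big(\mathbb E|B|/k+3T^2\,\mathbb E\Delta\big).$$
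The entries of $E$ with both indices outside $B$ are at most $\sqrt\kappa$ in absolute value. All entries are at most $5+4\,\mathbb E[\Delta|\mathcal D]$. Hence $\mathbb E|b_y^\top Eb_{y'}|\le T^C\sqrt\kappa$.

*The other two terms.* Both $\mathbb E|A_y|^2$ and $\mathbb E|\hat Wb_y|^2/d$ are at most $CT^2$. It therefore remains to prove that $\mathbb E|R_y|^2\le T^C\kappa$.

Given $(z,y)$, draw $y^\circ\sim\pi(z)$ and an independent Bernoulli variable $\chi$ of mean $\gamma$. Write $u_l$ for the columns of $U$. By (A.1),
$$R_y=T\,\mathbb E[\chi\,(u_y-u_{y^\circ})|\mathcal G,y]/\sqrt d .$$
Let $\iota$ stand for either $y$ or $y^\circ$. By Lemma 1(i), there is an index $\iota'$ that is exactly uniform given $(W,\mathcal D)$, and that differs from $\iota$ with conditional probability at most $3T^2\Delta$. Since $\mathbb E\max_l|u_l|^4\le Cd^2$,
$$\mathbb E|u_\iota-u_{\iota'}|^2\le CT^2d\sqrt{L/d}.$$
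Put $\Gamma_1=(x,\omega,y,\chi,\iota')$. By Jensen's inequality, it now suffices to show that $\mathbb E|\mathbb E[u_{\iota'}|\mathcal D,\Gamma_1]|^2\le T^Cd\kappa$.

Extend $\Gamma_1$ to $\Gamma=(\Gamma_1,\dots,\Gamma_k)$, with components that are i.i.d. given $(W,\mathcal D)$. The vectors $x$ and $\omega$ in these copies are independent of $(W,\mathcal D)$. Hence $I(W;\Gamma|\mathcal D)\le k\log(2k^2)\le3kL$.

Let $\Omega$ be the event that $\iota'_1$ differs from $\iota'_2,\dots,\iota'_k$. It has probability at least $1/e$ and is independent of $(W,\mathcal D,\Gamma_1)$. By Jensen's inequality and the symmetry between copies,
$$\mathbb E\big|\mathbb E[u_{\iota'_1}|\mathcal D,\Gamma_1]\big|^2\le e\,\mathbb E\Big[\mathbf 1_\Omega\big|\mathbb E[u_{\iota'_1}|\mathcal D,\Gamma]\big|^2\Big]\le\frac ek\,\mathbb E\big|\mathbb E[U|\mathcal D,\Gamma]\big|^2 .$$
By Lemma 4, this is at most $C(d\rho+L/\eta)\le Cd\kappa$. ∎

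### B.4 The mutual information

Let $1\le n\le2LN$, and define $\Lambda_t(r)=\max_v\{t\tilde h(v)-rv/2\}$. We show that $f(n,0)$ is within $T^C\sqrt\sigma\le1/T$ of
$$\tilde F(a)=\inf_{r\ge0}\{i_k(r)+\Lambda_a(r)\}.$$

*Upper bound.* Since $\tilde h'\le T^2$, the function $\Lambda_a$ is constant for $r\ge2T^2a$. So we may fix $r\le2T^2a$. Let $u$ be uniform on $[0,\sigma]$, and put $\lambda_j=u+r(1-j/n)$. The steps $r/n$ are at most $\eta$. Write $v_j$ and $\rho_j$ for the values of $v$ and $\rho$ at $(j,\lambda_{j+1})$. By (B.2) and Lemma 7,
$$f(j+1,\lambda_{j+1})-f(j,\lambda_j)\le\frac{H(j,\lambda_{j+1})}N-\frac r{2n}(v_j-\rho_j)\le\frac{\Lambda_a(r)+T^C\sqrt{\rho_j+\eta}}n .$$
Since $v$ is monotone in $\lambda$ with values in $[0,1]$, we have $\mathbb E_u\rho_j\le\eta/\sigma=\sigma$. Sum over $j$ and average over $u$. This gives $f(n,0)\le i_k(r)+\Lambda_a(r)+T^C\sqrt\sigma$.

*Lower bound.* For $0\le j\le n$, put $t_j=(n-j)/N$ and
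$$V_j=\min_{\lambda\ge0,\ 0\le r\le2T^2t_j}\Big\{f(j,\lambda)+\frac{(\lambda-r-\sigma)^2}{2\sigma}+\Lambda_{t_j}(r)\Big\}.$$
Since $0\le\partial_\lambda f\le1/2$, we have $V_n\le f(n,0)+\sigma$ and $V_0\ge\tilde F(a)-\sigma$.

Let $(\lambda,r)$ attain $V_{j+1}$. The derivative of the objective in $\lambda$ is negative at $0$, so it vanishes at the minimiser. This gives $\lambda\in[\sigma/2,T^3]$. By minimality and concavity, $f(j+1,\cdot)$ is within $2\eta^2/\sigma$ of its tangent at $\lambda$ on the interval $[\lambda-\eta,\lambda+2\eta]$. The function $f(j,\cdot)$ differs from $f(j+1,\cdot)$ by at most $L/N$. By the concavity of $f(j,\cdot)$,
$$\frac{\rho(j,\lambda)}2\le\frac{f(j,\lambda)-f(j,\lambda-\eta)}\eta-\frac{f(j,\lambda+2\eta)-f(j,\lambda+\eta)}\eta\le C\sigma .$$

Put $v=v(j,\lambda)$ and $r'=2\tilde h'(v)/N$. Concavity of $f(j,\cdot)$ and of $\tilde h$ gives
$$f(j,\lambda+r')\le f(j,\lambda)+\frac{r'v}2,\qquad\Lambda_{t_j}(r+r')\le\Lambda_{t_{j+1}}(r)+\frac{\tilde h(v)}N-\frac{r'v}2 .$$
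Use $(\lambda+r',r+r')$ as a candidate for $V_j$. By Lemma 7,
$$V_j-V_{j+1}\le\frac{\tilde h(v)-H(j,\lambda)}N\le\frac{T^C\sqrt\sigma}N .$$
Summing over $j$ proves the lower bound.

Together with (B.1), we have shown that
$$\big|H(Y|X)/N-F_k(n/N)\big|\le L^{-16}\qquad\text{for all }n\le2LN.\tag{B.7}$$
This proves (2).

### B.5 The generalisation error

It remains to remove the smoothing and the side observation. Take $n_1=\lfloor2LN\rfloor$ samples, and put
$$\mathcal F_j=(X,y_{\le j}),\qquad\tilde{\mathcal F}_j=(X,\tilde y_{\le j},S),\qquad H_j=H(y_{j+1}|\mathcal F_j).$$
Both $H_j$ and $\varepsilon_j$ are non-increasing in $j$. Let $K=(K_\mu)_{\mu\le n_1}$. By the chain rule,
$$\sum_{j<n_1}I(y_{j+1};\tilde{\mathcal F}_j|\mathcal F_j)\le I(Y;K,S|X)\le H(K)+\frac{N\lambda}2,\qquad\sum_{j<n_1}I(\tilde y_{j+1};\mathcal F_j|\tilde{\mathcal F}_j)\le H(K).$$

Let $\zeta_j$ be the sum of these two informations at step $j$ and of the error $T^C\sqrt{\rho(j,\lambda)+\eta}$ in Lemma 7. Averaging over $\lambda\in[0,\sigma]$, we find a value of $\lambda$ with $\sum_j\zeta_j\le NL^{-16}$. Let $m=\lfloor N/(2L)\rfloor$. Every window of $m$ consecutive indices then contains some $j$ with $\zeta_j\le3L^{-15}$.

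For such a $j$, compare each of the two prediction problems with prediction from $(\mathcal F_j,\tilde{\mathcal F}_j)$. By (T4), (B.1) and Lemma 7, the number $v=v(j,\lambda)$ satisfies
$$|H_j-h_k(v)|\le L^{-14},\qquad|\varepsilon_j-e_k(v)|\le L^{-7}.$$

Choose such a $j$ in $[n,n+m)$. Then $H_j$ is at least the average of $H_i$ over $[n+m,n+2m)$. By (B.7) and the concavity of $F_k$, this average is at least $F_k'(a+\delta)-L^{-14}$. Hence $h_k(v)\ge h_k(v_k(a+\delta))-2L^{-14}$, and (A.3) gives
$$\varepsilon_n\ge\varepsilon_j\ge e_k(v_k(a+\delta))-2L^{-7}.$$
If $a\ge\delta$, the upper bound in (3) follows in the same way from the windows $[n-m,n)$ and $[n-2m,n-m)$. If $a<\delta$, it holds because $e_k(1)=1-1/k$ is the error of a random guess. This proves Theorem 2.1. ∎

## C The Gaussian teacher

**Lemma 8.** *For every $s>0$, $h_k(s/\beta^2)\to h_\infty(s)$ and $e_k(s/\beta^2)\to e_\infty(s)$. Formula (5) holds.*

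*Proof.* Let $v=s/\beta^2$, and let $R$ be the rank of $\omega_y$ among the $\omega_l$, with rank $1$ for the largest. Then
$$R=\arg\max_j\big\{\beta(\omega_{(j)}-u_k)+\sqrt{s/(1-v)}\,g_j\big\},$$
with independent standard Gaussians $g_j$.

We first bound $\mathbb ER$. For $0<\gamma\le1$ and all $t$, we have $\bar\Phi(\gamma t)\le\bar\Phi(t)^{\gamma^2}$. This is clear for $t\le0$. For $t>0$, the function $\psi=-\log\bar\Phi$ satisfies $\psi'\ge t$ and $\psi''\le1$, so $\psi(t)/t^2$ is decreasing. Take $\gamma^2=(1-v)/(1+v)$, and write $\omega$ in terms of $z$ as in Lemma 3. By Jensen's inequality,
$$\mathbb ER-1\le k(k-1)\,\mathbb E\big[\Phi(z_1)^{k-2}\,\bar\Phi(\gamma z_1)\big]\le k(k-1)\int_0^1(1-u)^{k-2}u^{\gamma^2}du\le k^{1-\gamma^2}\le e^s .$$
In the Poisson process, the number of other points within distance $u$ of $t_1$ is geometric with mean $e^u-1$. Since $\mathbb P(J=j)\le\mathbb P(t_1-t_j\le\sqrt{2s}\,g)$ for $j\ge2$,
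$$\mathbb E(J-2)_+\le\mathbb E\big(e^{\sqrt{2s}\,g_+}-1\big)^2.\tag{C.1}$$

By (T5), for fixed $m$, the conditional law of the winner among the top $m$ classes converges in distribution, jointly with the top scores. The two moment bounds show that this winner is the overall winner except with probability $O(1/m)$, uniformly in $k$. A positive integer variable of mean $\mu$ has entropy at most $\log(e\mu)$. So the truncation changes the entropy by $O(\log m/m)$. Both limits follow.

Finally, give each point $t_j$ the mark $g_j$. The expected number of points that beat $(t,g)$ in at least one of the two orders is $e^{-t}D(g)$, where
$$D(g)=\mathbb E_{g'}\max\big(1,e^{\sqrt s(g'-g)}\big)=\Phi(g)+e^{s/2-\sqrt s\,g}\,\Phi(\sqrt s-g).$$
Hence $\mathbb P(J=1)=\mathbb E\int e^{-t}\exp(-e^{-t}D(g))\,dt=\mathbb E[1/D(g)]$. ∎

**Proof of Theorem 3.1.** (i) Here $i_k(r)=\frac12\log(1+r)$. The infimum in (1) is therefore attained, and (4) becomes $2av\,h_k'(v)=1-v$. By (A.2), $vh_k'(v)$ is non-decreasing. It is positive, and at most $h_k(v)$ by concavity. So $vh_k'(v)/(1-v)$ increases continuously and strictly from $0$ to $\infty$. The root is thus unique and continuous in $a$. It equals $v_k(a)$ wherever $F_k$ is differentiable, and hence everywhere by monotonicity.

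(ii) The functions $s\mapsto h_k(s/\beta^2)$ are concave in $s$ and convex in $\log s$. So is their limit $h_\infty$, which is therefore continuously differentiable. Put $\chi_k(s)=vh_k'(v)$ at $v=s/\beta^2$. By concavity, $\chi_k$ converges pointwise to $\chi(s)=s\,h_\infty'(s)$. We have $s/2\le\chi(s)\le h_\infty(s)$, and $h_\infty(0^+)=0$ by (C.2) below. So $\chi$ ranges from $0$ to $\infty$.

We show that $\chi$ is strictly increasing. By (A.2) and Fatou's lemma, it suffices to prove that $\liminf_k\mathbb E\operatorname{Tr}(M-M^2)>0$ for every $s$. Fix a small $\theta>0$, and consider the event
$$\beta(\omega_{(1)}-\omega_{(2)})<1,\qquad\mathbb P(R>2|\omega)<\theta,\qquad R=1.$$
Its probability is bounded below as $k\to\infty$. Indeed, the gaps of the limiting process are independent exponentials, and $\mathbb P(J>2|t)\to0$ when the second gap grows.

On this event, the conditional law of $\xi$ is a Gaussian restricted to a subset of the half-space where rank $1$ beats rank $2$. This half-space has measure at least $1/2$, and the subset omits measure at most $\theta$. For the half-space itself, $I-{\rm Cov}$ has one non-zero eigenvalue, which lies in a compact subset of $(0,1)$ depending only on $s$. By Cauchy–Schwarz, passing to the subset changes the covariance by $O(\sqrt\theta)$ in operator norm, uniformly in $k$. For small $\theta$, $M$ thus has an eigenvalue bounded away from $0$ and $1$, as required.

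It follows that $s(a)$ is unique, and that $\beta^2v_k(a_k)\to s(a)$ whenever $a_k\to a$. Since $e_k$ is monotone and $e_\infty$ is continuous, Lemma 8 and (3) give the limit of $\varepsilon_n$.

(iii) Lemma 3 gives $h_\infty'(s)\to1/2$ as $s\to\infty$. So $s(a)\sim1/a$ as $a\to0$. The function $D(g)$ lies between $\max(1,e^{s/2-\sqrt s\,g})$ and twice this quantity. Hence
$$\bar\Phi(\sqrt s/2)\le1-e_\infty(s)\le2\bar\Phi(\sqrt s/2),$$
which proves the first claim.

As $s\to0$, the right side of (C.1) is $O(s)$. Keeping only the top two points then changes the error by $O(s)$ and the entropy by $O(s\log(1/s))$. Since $t_1-t_2$ is a standard exponential variable,
$$e_\infty(s)\sim\frac{\sqrt{2s}}{\sqrt{2\pi}},\qquad h_\infty(s)\sim-\sqrt{2s}\int_{\mathbb R}\Phi\log\Phi .\tag{C.2}$$
Concavity gives $\chi(s)\sim h_\infty(s)/2$. So $a\,h_\infty(s(a))\to1$ as $a\to\infty$, and the second claim follows from (C.2). ∎

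## D The Rademacher teacher

### D.1 Proof of Theorem 3.2

Let $S(r)=H(w_1|\sqrt r\,w_1+g)=\mathbb E\log(1+e^{-2(r+\sqrt rg)})$ be the residual entropy of one binary weight. Substitute $u=r+\sqrt r\,g$ and use $\int_{\mathbb R}e^u\log(1+e^{-2u})\,du=\pi$. This gives
$$S(r)\sim\sqrt{\pi/(2r)}\;e^{-r/2}\qquad(r\to\infty).$$
The projection $\Pi$ discards only the sum of the $k$ weights, which takes $k+1$ values. Hence $i_k(r)=\log2-S(r)+O(\log k/k)$, uniformly in $r$.

Put $b=\beta^2a$ and $G(b)=\beta^2\big(\log2-F_k(b/\beta^2)\big)$. The function $G$ is convex, with right derivative $-h_k(v_k(b/\beta^2))$. By (1),
$$G(b)=\sup_{r\ge0}\ \min_{0\le s\le\beta^2}\Big\{\beta^2S(r)+\frac{rs}2-b\,h_k(s/\beta^2)\Big\}+o(1).\tag{D.1}$$
Letting $r\to\infty$ shows that $G\ge-o(1)$.

Set $r_k=2\ell_2-3\ell_3-2\ell_4+\log\pi$ and $K=\ell_2\ell_3$. For fixed real $t$,
$$\beta^2S(r_k+t)\sim e^{-t/2}K,\qquad\tfrac12r_k\log r_k\sim K .$$
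Now fix $t>0$.

*Below the threshold.* Take $b=r_k-2t$, and choose $r=r_k-t$ in (D.1). The upper bound of Lemma 3 gives
$$G(b)\ge\beta^2S(r_k-t)+\min_{s\ge0}\Big\{\frac{ts}2-\frac b2\log(1+s)\Big\}-Cb\ge\big(e^{t/2}-1-o(1)\big)K\longrightarrow\infty .$$

*Above the threshold.* Take $b=r_k+2t$. For each $r$, we choose $s$ so that the bracket in (D.1) is at most $o(1)$.

- If $r\le b-t$, take $s=\beta^2$. The bracket equals $\beta^2(S(r)-(b-r)/2)$. This is negative for $r\le b-2$ because $S\le\log2$. It is negative for the remaining $r$ because $S(b-2)\to0$.
- If $b-t\le r\le b+\log^2b$, take $s=b/\log^2b$. By the lower bound of Lemma 3, the bracket is at most $(e^{-t/2}-1+o(1))K<0$.
- If $r\ge b+\log^2b$, take $s=0$. The bracket is at most $\beta^2S(b+\log^2b)=o(1)$.

Thus $G(r_k+2t)=o(1)$.

By convexity, $h_k(v_k(b/\beta^2))$ tends to infinity at $b=r_k-2t$ and to zero at $b=r_k+3t$. In the first case, $\beta^2v_k\to\infty$ by Lemma 3, so $e_k(v_k)\to1$ by Lemma 8. In the second case, $e_k(v_k)\to0$ by (A.3).

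The sample size in the theorem corresponds to $b=r_k+2\tau-\log\pi+o(1)$. The shift $\delta$ in (3) changes $b$ by $\beta^2\delta=o(1)$. Since $t>0$ was arbitrary, (3) completes the proof. ∎

### D.2 Proof of Theorem 3.3

Keep $L$, $T$ and $\Delta$ as in Appendix B. With probability tending to one, $\Delta\le d^{-1/3}$ and the row means of $W$ have average absolute value at most $k^{-1/3}$. We condition on such a $W$, and write $z=W^\top x/\sqrt d$.

*Class means.* Let $\mu_l=\mathbb E[x\,\mathbf 1_{y=l}]$ and $\mu_l^\circ=\mathbb E[x\,\pi_l(z)]$, and draw $y^\circ\sim\pi(z)$. For suitable unit vectors $u_l$, Cauchy–Schwarz and Lemma 1(ii) give
$$\sum_l|\mu_l-\mu^\circ_l|=\mathbb E[u_y\cdot x-u_{y^\circ}\cdot x]\le C\sqrt{L\,\mathbb P(y\ne y^\circ)}\le L^{-9}.$$
Integration by parts gives $\mu^\circ_l=\sum_m\mathbb E[\partial_m\pi_l]\,w_m/\sqrt d$. By (T3), the matrix $\mathbb E\nabla\pi$ is within $CT^3\Delta$, in entrywise $\ell^1$ norm, of its value for i.i.d. scores. That value is a multiple of $\Pi$, with trace $\mathbb E[z\cdot\pi]\in[m_k-L/T,m_k]$. Therefore
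$$\sum_l\Big|\mu_l-\frac{m_k\,(W\Pi)_l}{(k-1)\sqrt d}\Big|\le CL^{-9}.$$

*The fraction of wrong signs.* Put $\zeta_{il}=x_i\mathbf 1_{y=l}$. Bernstein's inequality gives, for suitable signs $s_{il}$,
$$\sum_{i,l}\big|\mathbb E[(x_i^2-1)\mathbf 1_{y=l}]\big|\le\mathbb E\max_l\sum_is_{il}(x_i^2-1)\le C\sqrt{dL}.$$
By Lemma 1, the law of $y$ is within $L^{-9}$ of uniform in total variation. It follows that the quantities
$$\big|k\sqrt d\,\mathbb E\zeta_{il}-m_kW_{il}\big|\qquad\text{and}\qquad\big|k\,\mathbb E\zeta_{il}^2-1\big|$$
have averages $O(\beta^{-8})$ over the pairs $(i,l)$. The average of $k\,\mathbb E|\zeta_{il}|^3$ is at most $2$. By Markov's inequality, for all but a fraction $O(\beta^{-4})$ of the pairs, the first two quantities are at most $\beta^{-4}$ and the third is at most $\beta^4$.

For these pairs, the Berry–Esseen theorem and (T5) give
$$\mathbb P(\hat W_{il}\ne W_{il})\le\bar\Phi\big(\sqrt{2\ell_2-o(1)}\big)+C\beta^4\sqrt{k/n}=o(\beta^{-2}).$$
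Let $p_l$ be the fraction of wrong signs in column $l$, and let $\bar p$ be the average of the $p_l$. We have shown that $\beta^2\bar p\to0$ in probability.

*From signs to labels.* Condition also on $\hat W$. For a fresh input, let $\hat z=\hat W^\top x/\sqrt d$. Each pair $(z_l,\hat z_l)$ is standard bivariate Gaussian with correlation $1-2p_l$. Fix $M>1$ and $\theta\in(0,1)$, and define $u\le\beta$ by $k\bar\Phi(u)=M$. If the two labels differ, one of the following events occurs.

1. We have $\max_lz_l<u+\theta/\beta$. Compare $z$ with scores of constant correlation $\Delta$ by Slepian's inequality. By (T5), the probability is at most $\exp(-Me^{-\theta})+o(1)$.
2. The two largest $z_l$ are within $2\theta/\beta$ of each other. By Lemma 1(ii) at inverse temperature $\beta/\theta$, the probability is at most $C\theta+o(1)$.
3. Some $l$ has $\max(z_l,\hat z_l)\ge u$ and $|z_l-\hat z_l|>\theta/\beta$. We have $\mathbb E[|z_l-\hat z_l|\mathbf 1_{z_l\ge u}]\le C\frac Mk(\beta p_l+\sqrt{p_l})$, and the same bound with $\hat z_l\ge u$. So the probability is at most $C\frac M\theta(\beta^2\bar p+\beta\sqrt{\bar p})$.

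Let $k\to\infty$, and then $\theta\to0$ and $M\to\infty$. ∎

### D.3 Proof of Proposition 3.4

Put $r=2\ell_2-3\ell_3$ and $b=\beta^2a$, and suppose that $v\ge\ell_2/\beta^2$. Apply Lemma 3 at $s=\ell_2/2$ and $s=\ell_2$. By concavity,
$$2a\,h_k'(v)\le b\,(1+C'/\ell_2)\le r,$$
provided that the constant in the proposition is large enough.

The next iterate is therefore at least $2i_k'(r)$. This is at least the mean-squared error of one binary weight observed at signal-to-noise ratio $r$, which is at least twice its sign error. Hence the next iterate is at least
$$2\bar\Phi(\sqrt r)=\big(2/\sqrt\pi+o(1)\big)\,\ell_2/\beta^2\ge\ell_2/\beta^2 .$$
The claim follows by induction from $v=1$, together with Lemma 8. ∎
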